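\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\clocks}{\mathcal{X}}
\newcommand{\main}{\mathsf{main}}
\newcommand{\inn}{\mathsf{in}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\Post}{\mathsf{Post}}
\newcommand{\Ex}{\mathsf{Ex}}
\newcommand{\Explore}{\mathsf{Explore}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\run}[1]{\xrightarrow{#1}}

\title{Language Inclusion for Timed Automata with Procedures:\\
A Decidability Border for Clock Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
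\maketitle

\begin{abstract}
\noindent
We study language inclusion over finite timed words for timed automata with visible procedure calls. The specification is nondeterministic, and its guards may test differences of clocks. Each of its procedure activations can reset one clock, can read further clocks received from its caller, and owns a value of a well-structured data type, such as a vector of counters without zero tests. Data may be passed only in a direction in which a clock may be passed.

Fix a call graph and, for each procedure, the numbers of clocks that it may receive and return. We prove that inclusion of a timed pushdown system in such a specification is decidable if and only if every cycle of the call graph contains a procedure for which these two numbers add up to at most one. As a by-product, inclusion is decidable for ordinary timed automata with any number of nondeterministically reset clocks, provided that the resets of the specification respect a hierarchy given by the input letters.
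\end{abstract}

\section{Introduction}

Checking a real-time system $\A$ against a specification $\B$ amounts to deciding whether $L(\A)\subseteq L(\B)$. For timed automata over finite words, this \emph{language inclusion problem} is undecidable if $\B$ has two clocks~\cite{AD94} and decidable if $\B$ has one~\cite{OW04}. More clocks can be admitted under restrictions that make $\B$ determinizable~\cite{AFH99,BBBB09}, or over a bounded time horizon~\cite{ORW09}.

Programs with procedures need a stack as well as clocks. Reachability remains decidable for timed pushdown automata~\cite{BER95}, even if clocks are stored on the stack~\cite{AAS12,LCOY13,CL21}. Inclusion is harder. Emmi and Majumdar~\cite{EM06} stated that inclusion of a timed pushdown automaton in a one-clock timed automaton is decidable. Quaas~\cite{Q15} refuted this: the problem is undecidable even if $\A$ is a deterministic visibly one-counter net without clocks. She also proved that universality is undecidable for one-clock timed visibly one-counter automata, and that inclusion is decidable if $\A$ has no stack and $\B$ has one clock and counters without zero tests. Her stated aim was to find subclasses of timed pushdown automata with a decidable inclusion problem. The main known classes that allow a stack on both sides are based on event clocks~\cite{TO09,BDKPT16,BMP18}, whose values are determined by the input. They do not contain the one-clock timed automata.

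In this paper we show that a stack, nondeterministic resets and counters can be combined, and we determine when. The clock in~\cite{Q15} is a global variable: every call receives it and hands it back. We instead let each procedure declare how many clocks it receives and returns. An activation of a procedure may read all the clocks it has received, and it has one clock of its own, which it may reset at will. The clocks of suspended activations keep running. Our main result, for guards that may test clock differences, is:
\begin{quote}
\emph{Inclusion is decidable if and only if every cycle of the call graph contains a procedure whose clock arguments and clock results number at most one in total.}
\end{quote}
Thus a recursive procedure may take a clock as an argument, or return one as a result. It may not do both, and it may not take two. Non-recursive procedures may do all of this, and the system $\A$ may use its clocks in any way. The specification may also carry counters, lossy queues or other well-structured data in the directions in which it may pass clocks.

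The positive half contains the decidability results for one-clock timed automata~\cite{OW04}, visibly pushdown automata~\cite{AM04} and one-clock timed counter nets~\cite{Q15}. It also goes beyond one clock, since a single guard may read several clocks whose reset times were chosen nondeterministically. This yields a decidable class of ordinary timed automata with arbitrarily many clocks, with no bound on the duration of words or on the density of events.

The proofs in~\cite{OW04,Q15} use one well-quasi-order on all finite sets of states of $\B$. This fails here, because finite sets of pairs of clock values are not well-quasi-ordered by embedding. We use a separate well-quasi-order for each call. Once a call has been made, its arguments range over a fixed finite set, and we treat them as constants. Two further well-quasi-order arguments control the recursion, one top-down and one bottom-up.

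Several ingredients come from earlier work. The encoding of sets of clock values by words is due to Ouaknine and Worrell~\cite{OW04}, and was extended to counters in~\cite{Q15}. The passage from clocks to ordered data follows Figueira, Hofman and Lasota~\cite{FHL16}. Procedure summaries go back to Sharir and Pnueli~\cite{SP81}. For automata with one register on data trees, well-quasi-orders were used top-down by Jurdzi\'nski and Lazi\'c~\cite{JL11} and Figueira~\cite{F12}, and bottom-up by Figueira and Segoufin~\cite{FS17}. Trivedi and Wojtczak~\cite{TW10} study clocks passed by value or by reference. They consider reachability and games, and in their model a clock passed by value is restored to the value it had at the call.

\section{Timed Automata with Procedures and Data Structures}

A \emph{timed word} over a finite alphabet $\Sigma$ is a finite sequence $(a_1,t_1)\dots(a_n,t_n)$ with $a_i\in\Sigma$ and real numbers $0\le t_1\le\dots\le t_n$. Its \emph{untiming} is $a_1\dots a_n$. A \emph{guard} over a set $\clocks$ of clocks is a conjunction of constraints $x\sim c$ and $x-y\sim c$, where $x,y\in\clocks$, $c\in\N$ and ${\sim}\in\{<,\le,=,\ge,>\}$. Constraints of the second form are \emph{diagonal}.

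An \emph{interface} consists of
\begin{itemize}
\item a finite set $P$ of \emph{procedures};
\item a \emph{call graph} $G\subseteq(P\cup\{\main\})\times P$, where $\main\notin P$, in which every procedure is reachable from $\main$;
\item two functions $\inn:P\to\N$ and $\out:P\to\{0,1\}$.
\end{itemize}
A procedure $p$ is \emph{narrow} if $\inn(p)+\out(p)\le1$, and \emph{wide} otherwise.

An alphabet over this interface is a disjoint union $\Sigma=\Sigma_{\mathsf{int}}\cup P\cup\Sigma_{\mathsf{ret}}$ of internal letters, calls and returns. Calls and returns are matched like brackets. A word is \emph{legal} if every return matches an earlier call, and $(p,p')\in G$ whenever a call $p'$ occurs while $p$ is the innermost open call. Here $p=\main$ if no call is open. A legal word is \emph{well-matched} if no call is open at its end. All our languages consist of timed words with legal untiming, and \emph{universality} refers to the set of all such words.

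A quasi-order $\le$ is a \emph{well-quasi-order} (wqo) if every infinite sequence $v_1,v_2,\dots$ has indices $i<j$ with $v_i\le v_j$. A \emph{well-structured data type} consists of a decidable set $V$ with a decidable wqo $\le$, an initial value $v_0\in V$, and a set of unary and binary \emph{operations}. Each operation is a computable partial function with decidable domain. It must be \emph{monotone}: if it is defined and its arguments are increased, then it remains defined and its new value is above the old one. We assume that the identity, the constant $v_0$ and the two projections are operations. One example is $\N^d$ with increments, decrements that block at zero, resets, transfers and addition. Another is the set of words under the subword order, with the operations of a lossy queue or a lossy stack. The data type is \emph{trivial} if $V=\{v_0\}$.

A \emph{timed automaton with procedures} has a finite set of locations, some initial and some accepting; a finite set $\clocks$ of clocks, divided into \emph{local clocks} and \emph{parameters}; a finite stack alphabet, divided into sets $\Gamma_p$ for $p\in P$; and finitely many edges. A \emph{state} $(l,\nu,v)$ consists of a location, a clock valuation and a data value. A \emph{frame} $(\gamma,\mu,u)$ consists of a stack symbol, a clock valuation and a data value. A configuration is a state together with a stack of frames. When time passes, all clocks advance, including those in frames.

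An \emph{assignment} $\alpha$ maps each local clock to a clock or to $0$. The valuation $\nu[\alpha]$ is obtained by performing these assignments simultaneously, leaving the parameters unchanged. Every edge has a source $l$, a target $l'$, a letter and a guard $\phi$. It can be taken in a state $(l,\nu,v)$ if $\nu$ satisfies $\phi$ and the operations mentioned below are defined.
\begin{itemize}
\item An \emph{internal edge} carries an assignment $\alpha$ and an operation $o$. It leads to $(l',\nu[\alpha],o(v))$.
\item A \emph{call edge} with letter $p$ carries an assignment $\alpha$, two operations $o,o'$, a symbol $\gamma\in\Gamma_p$, and a map $\pi:\clocks\to\clocks\cup\{0\}$. It pushes $(\gamma,\nu[\alpha],o(v))$. The new state has location $l'$ and data value $o'(v)$, and each clock $x$ starts with the value of $\pi(x)$ in $\nu[\alpha]$. The clocks in the range of $\pi$ are \emph{passed}.
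\item A \emph{return edge} carries a stack symbol $\gamma$, a second guard $\psi$ and an operation $o$. It requires a top frame $(\gamma,\mu,u)$ such that $\mu$ satisfies $\psi$, and pops it. The new state has location $l'$, data value $o(u,v)$, and the parameter values of $\mu$. For each local clock, the edge prescribes whether it receives $0$, the value of a given clock in $\mu$, or the value of a given clock in $\nu$. In the last case, that clock is \emph{returned}.
\end{itemize}
A run starts at time $0$ in an initial location, with all clocks $0$, data value $v_0$ and an empty stack. It is accepting if it ends in an accepting location. We write $L(\A)$ for the set of timed words on which $\A$ has an accepting run.

A \emph{system} is such an automaton over the trivial data type. It may have any number of local clocks, and it ignores the bounds $\inn$ and $\out$. A \emph{specification} is such an automaton with \emph{exactly one local clock} and any number of parameters, which obeys the following rules for every procedure $p$.
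\begin{itemize}
\item A call edge with letter $p$ passes at most $\inn(p)$ clocks. If $\inn(p)=0$, then $o'$ is the constant $v_0$.
\item If $\out(p)=0$, then a return edge with $\gamma\in\Gamma_p$ returns no clock, and its operation is a unary one applied to $u$.
\end{itemize}
There is no use for $\out(p)>1$, since the caller can assign only one clock. Finite information can always be exchanged through the locations.

The timed visibly pushdown automata of~\cite{EM06,Q15} are the systems in which all clocks are local and are always passed and returned. Their returns on the empty stack can be renamed to internal letters, because an automaton can keep track of whether its stack is empty. The one-clock timed counter nets of~\cite{Q15} are specifications over $\N^d$ with $P=\emptyset$.

\begin{example}\label{ex:gap}
Let $\inn(p)=1$ and $\out(p)=0$, and consider a specification with local clock $x$ and parameter $y$. The caller resets $x$ at an event of its choice and passes it to the parameter $y$ of $p$. The callee waits for an event $b$ with $y=1$ and resets its own clock $x$ at the next event $b'$. It accepts if it later sees an event with $y>2\wedge x<1$. That event lies strictly between $t_b+1$ and $t_{b'}+1$, so no event precedes it by exactly one time unit. Detecting such events is the key step in the undecidability proof for two clocks~\cite{AD94}. Nevertheless $p$ is narrow, and it may be recursive.
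\end{example}

\section{Main Results}

We fix an interface and a well-structured data type. The \emph{inclusion problem} asks, given an alphabet, a system $\A$ and a specification $\B$, whether $L(\A)\subseteq L(\B)$. The \emph{universality problem} for $\B$ is a special case.

\begin{theorem}\label{thm:undec}
If the call graph has a cycle of wide procedures, then universality, and hence inclusion, is undecidable, even for the trivial data type. If all procedures on this cycle have $\inn\ge2$, or all have $\out=1$, then inclusion is undecidable even without diagonal constraints.
\end{theorem}

The case in which all procedures on the cycle have $\out=1$ is essentially the result of Quaas~\cite{Q15}. Our main theorem says that a cycle of wide procedures is the only obstacle.

\begin{theorem}\label{thm:dec}
If every cycle of the call graph contains a narrow procedure, then inclusion is decidable, for every well-structured data type.
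\end{theorem}

The algorithm is uniform in the interface. The problem is not primitive recursive, because it contains universality of one-clock timed automata~\cite{ADOQW08}. We give no upper bound on its complexity. The two theorems together give a complete classification.

\begin{corollary}\label{cor:border}
For every interface and every well-structured data type, with diagonal constraints allowed, the following are equivalent:
\begin{enumerate}
\item inclusion is decidable;
\item universality is decidable;
\item every cycle of the call graph contains a narrow procedure.
\end{enumerate}
If every simple cycle of the call graph is a self-loop, then (1) and (3) are also equivalent without diagonal constraints.
\end{corollary}

We also obtain a correct form of the statement of~\cite{EM06} that was refuted in~\cite{Q15}.

\begin{corollary}\label{cor:global}
Let $\A$ and $\B$ be timed visibly pushdown automata, where $\B$ has one clock. Suppose that for every call letter $p$, the automaton $\B$ resets its clock on all edges labelled $p$, or on all edges that pop a symbol pushed by such an edge. Then $L(\A)\subseteq L(\B)$ is decidable.
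\end{corollary}

\begin{proof}
Take the complete call graph, and tag each stack symbol with the letter that pushes it. Let $(\inn(p),\out(p))$ be $(0,1)$ in the first case and $(1,0)$ in the second. Then $\B$ is a specification, and Theorem~\ref{thm:dec} applies.
\end{proof}

Our last result has neither a stack nor data. An ordinary timed automaton with clocks $x_1,\dots,x_k$ has \emph{hierarchical resets} if its letters can be given levels in $\{1,\dots,k\}$ such that every edge with a letter of level $j$ resets all of $x_{j+1},\dots,x_k$ and none of $x_1,\dots,x_{j-1}$. Each such edge is free to reset $x_j$ or not.

\begin{theorem}\label{thm:hier}
The inclusion $L(\A)\subseteq L(\B)$ is decidable if $\A$ is a timed automaton and $\B$ is a timed automaton with hierarchical resets.
\end{theorem}

For $k=1$ this is the theorem of Ouaknine and Worrell~\cite{OW04}. We prove the three theorems in Sections~\ref{sec:undec}, \ref{sec:dec} and~\ref{sec:hier}.

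\section{Undecidability Results}\label{sec:undec}

Suppose that $G$ has a cycle of wide procedures. Then it has an infinite path
\[
\main,\ q_1,\dots,q_h,\ p_0,p_1,p_2,\dots
\]
in which $p_0,p_1,\dots$ runs periodically through this cycle. Every $p_i$ has $\inn(p_i)\ge1$, and it has $\inn(p_i)\ge2$ or $\out(p_i)=1$.

As in~\cite{AD94}, we encode a computation by repeating each tape cell after exactly one time unit. The difficulty is to exclude additional cells. This needs the timestamps of two neighbouring cells, and an activation can record only one. We therefore give each configuration its own activation, and recover the second timestamp from the preceding configuration.

\subsection{Encoding Computations}

Let $M$ be a deterministic Turing machine, started on a blank one-way infinite tape, whose halting configurations repeat forever. Its configuration after $i$ steps is a word $c_i$ of $i+1$ \emph{cell letters}. A cell letter is a tape symbol, possibly paired with a state. A local rule determines the $j$th letter of $c_{i+1}$ from the $j$th letter of $c_i$ and its neighbours. It also determines the last letter of $c_{i+1}$ from the last letter of $c_i$. Cell letters are internal, and $r$ is the only return letter.

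A timed word is an \emph{encoding} if it satisfies the following conditions.
\begin{enumerate}
\item Its untiming is $q_1\dots q_h\,p_0u_0\,p_1u_1\dots p_nu_n\,r^{h+n+1}$, where the $u_i$ are non-empty words of cell letters, $u_0=c_0$, and $u_n$ contains a halting state.
\item The timestamps within each $u_i$ increase strictly.
\item For $i<n$, every position of $u_i$ has a \emph{copy}, that is, a position of $u_{i+1}$ exactly one time unit later. The copy of the first position is first in $u_{i+1}$. The copy of the last position is followed by exactly one position of $u_{i+1}$. The copies and this final position carry the letters given by the local rule.
\item For $0<i<n$, there are no positions $a$ in $u_{i-1}$, $b$ and $b'$ in $u_i$, and $e$ in $u_{i+1}$, such that $b'$ is the successor of $b$, $t_b=t_a+1$, and $t_a+2<t_e<t_{b'}+1$.
\end{enumerate}

\begin{lemma}\label{lem:enc}
An encoding exists if and only if $M$ halts.
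\end{lemma}

\begin{proof}
Suppose that $M$ halts after $n$ steps. Let $u_i=c_i$. Put $q_1,\dots,q_h$ at time $0$, the call $p_i$ at time $i$, the letters of $u_i$ at the times $i+j/(n+1)$ for $0\le j\le i$, and all returns at time $n+1$. This is an encoding.

Conversely, consider an encoding. We show by induction on $i<n$ that every position of $u_{i+1}$ except the last is a copy. For $i=0$ this follows from (3), since $u_0$ has one position. Let $i>0$, and suppose that a position $e$ of $u_{i+1}$ is neither last nor a copy. By (2) and (3), it lies strictly between the copies of two successive positions $b,b'$ of $u_i$. As $b$ is not last in $u_i$, it is the copy of a position $a$ of $u_{i-1}$. This contradicts (4). Now (3) gives $u_i=c_i$ for all $i$, so $M$ halts.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:undec}}

We construct a specification that accepts exactly the words that are not encodings. By Lemma~\ref{lem:enc}, it is universal if and only if $M$ does not halt. It has a local clock $x$ and parameters $y,y'$, and it is the union of four automata. Among the words that satisfy the conditions before $(k)$, the $k$th automaton accepts exactly those that violate $(k)$.

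Condition (1) needs no clocks: it is a regular condition together with the requirement that no call stays open. For (2), the automaton resets $x$ at some position of some $u_i$ and tests $x=0$ at the next position of $u_i$. For (3), it chooses a position of some $u_i$, remembers its letter and its neighbours, and resets $x$. It passes $x$ at the next call and then inspects $u_{i+1}$.

For (4), the automaton resets $x$ at a position $a$ of $u_{i-1}$ and passes $x$ to the parameter $y$ of $p_i$. In $u_i$ it waits for a position $b$ with $y=1$ and resets $x$ at the next position $b'$. There are now two cases.
\begin{itemize}
\item If $\inn(p_{i+1})\ge2$, it passes $y$ to $y$ and $x$ to $y'$. It then looks for a position $e$ of $u_{i+1}$ with $y>2\wedge y'<1$.
\item Otherwise $\out(p_{i+1})=1$. It passes only $x$, to $y'$. It chooses a position $e$ of $u_{i+1}$ with $y'<1$ and resets the local clock of $p_{i+1}$ there. It keeps this clock during the nested call, if there is one, and finally returns it to the local clock of $p_i$. In the activation of $p_i$ we then have $y-x=t_e-t_a$, and the return edge of $p_i$ tests $y-x>2$.
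\end{itemize}
This proves the first assertion. If all procedures on the cycle have $\inn\ge2$, the second case does not occur, so no diagonal constraint is used.

Finally, let the cycle be $p_0,\dots,p_{m-1}$, and suppose that all these procedures have $\out=1$. By~\cite[Section~3]{Q15}, it is undecidable whether $L(\A)\subseteq L(\B)$ for a visibly one-counter net $\A$ without clocks and a timed automaton $\B$ with one clock. Make all their letters internal. Transform a word $w\in L(\A)$ into $\hat w$ as follows: put $q_1\dots q_h$ in front at time $0$, insert $p_0\dots p_{m-1}$ after every incrementing letter, and insert $r^m$ after every decrementing letter, all without delay. The set $\{\hat w\mid w\in L(\A)\}$ is accepted by a system. A specification can simulate $\B$ with its local clock, which it passes to and returns from every $p_j$. It accepts $\hat w$ if and only if $\B$ accepts $w$, and it has no diagonal constraints.\qed

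\section{Decidability Result}\label{sec:dec}

Assume that every cycle of $G$ contains a narrow procedure, and fix a system $\A$ and a specification $\B$. A narrow procedure $p$ is either a \emph{producer}, meaning $\inn(p)=0$, or a \emph{consumer}, meaning $\inn(p)=1$ and $\out(p)=0$. We count $\main$ as a producer.

We may assume that all words of $L(\A)$ are well-matched. To achieve this, let $\A$ append to each accepted word a new internal letter, followed by one new return letter for each open call. On the new internal letter, $\B$ moves from any accepting location to a new accepting location, in which it reads the remaining returns. This preserves the answer to the inclusion problem.

\subsection{From Clocks to Fractional Parts}\label{sec:frac}

Represent each clock by its \emph{timestamp}, which is the current time minus its value. We also regard the current time and the entry time of the current activation as timestamps. Let $K$ bound the constants in $\A$ and $\B$. Every constraint compares a difference $\tau-\tau'$ of timestamps with an integer between $0$ and $K$. Its truth is determined by the order of the fractional parts of $\tau$ and $\tau'$, together with the integer $\lfloor\tau\rfloor-\lfloor\tau'\rfloor$ truncated to $[-K-1,K+1]$.

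We split the passage of time into steps. A \emph{delay} is a pair $(j,f)\in\{0,1\}\times[0,1)$. It moves the time from $t$ to $\lfloor t\rfloor+j+f$, and it is allowed if this number is at least $t$. A \emph{trace} is a finite sequence of letters and delays. A trace whose delays are allowed when it is started at time $0$ denotes a timed word, and every timed word arises in this way.

The \emph{profile} of an activation records the truncated integer differences between all its timestamps. It also records, for each clock, whether its timestamp was inherited from a clock in the caller's frame, and if so from which one. There are finitely many profiles. An automaton can maintain the current profile in its location, as follows.
\begin{itemize}
\item An assignment copies entries of the profile.
\item A delay $(j,f)$ adds $j$ to the differences between the current time and the other timestamps. These differences are non-negative, so their truncated values suffice.
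\item A call stores the caller's profile in the stack symbol. The callee's profile is determined by it and by $\pi$.
\item At a return, the timestamps fall into two groups. Those of the saved profile, which include the ones inherited by the callee, are at most the time of the call. All others belong to the callee's profile and are at least the time of the call. Differences within a group are recorded. A difference between the groups is the sum of two non-negative differences to the time of the call, so its truncated value is determined too.
\end{itemize}
From now on, profiles are part of the locations and stack symbols, and a clock holds only the fractional part of its timestamp. Both automata then read traces. A reset writes the current fraction $f$ into a clock. A guard depends only on the order among $f$ and the clocks of one state or one frame. A delay changes $f$ and the location, and nothing else. The division into local clocks and parameters is unchanged, and so are the clocks that are passed and returned.

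An \emph{automorphism} is an increasing bijection of $[0,1)$. It acts on any object built from values in $[0,1)$, and it maps runs to runs. We say that it \emph{fixes} a finite object if it fixes all values in it. The \emph{orbit} of an object is the set of its images. For computations we represent orbits by objects with rational values.

\subsection{Queries and Well-Quasi-Orders}

A \emph{system state} $s$ is a state of $\A$ together with the current fraction. We call the states of $\B$ \emph{threads}. For threads we write $\xi\le\xi'$ if they have the same location and clock values, and the data value of $\xi$ is below that of $\xi'$. For finite subsets of a quasi-order we write $X\sqsubseteq X'$ if every element of $X$ is below some element of $X'$. Set-valued functions are compared pointwise.

A \emph{body} of $p$ is a finite sequence of \emph{blocks}. A block is an internal letter, a delay, or a trace $p'w'r$, where $(p,p')\in G$, $w'$ is a body of $p'$, and $r$ is a return letter. Runs on a body neither read nor change the frames that were on the stack before it. We write $s\run{w}s'$ if $\A$ has a run from $s$ to $s'$ on the body $w$, with all delays allowed. We write $\Post_w(\xi)$ for the finite set of threads that $\B$ can reach from $\xi$ on $w$, and extend this to sets by union. The current fraction is always that of the accompanying system state. Since operations are monotone,
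\begin{equation}\label{eq:mono}
\xi\le\xi'\quad\text{implies}\quad\Post_w(\xi)\sqsubseteq\Post_w(\xi').
\end{equation}

Next we isolate what a caller learns from its callee. Let $\eta$ be a thread in an activation of $p\in P$. Let $e$ be a return edge with stack symbol in $\Gamma_p$, whose source is the location of $\eta$ and whose guard $\phi$ holds in $\eta$. Then $\eta$ has the \emph{exit} $(e,\eta)$ if $\out(p)=1$, and the exit $e$ if $\out(p)=0$. Exits are ordered by equality on the edge and by $\le$ on the thread, if there is one. We write $\Ex(X)$ for the set of exits of the threads in $X$. At a given fraction, an exit and a frame determine whether $e$ can be taken and which thread results. This dependence is monotone in the exit and in the data value of the frame.

A \emph{query} $q=(p,s,X)$ consists of $p\in P\cup\{\main\}$, a system state $s$ and a finite set $X$ of threads. It describes the start of an activation. We use three kinds of statements about what can happen afterwards.
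\begin{itemize}
\item An \emph{answer} to $q$ is a pair $(s',F)$, where $F$ maps each $\xi\in X$ to a finite set of threads that have the same parameter values as $\xi$. A \emph{witness} for it is a body $w$ of $p$ with $s\run{w}s'$ and $\Post_w\sqsubseteq F$ on $X$.
\item A \emph{reply} to $q$ is a pair $(s',R)$, where $R$ maps each $\xi\in X$ to a finite set of exits. A witness for it is a body $w$ of $p$ with $s\run{w}s'$ and $\Ex\circ\Post_w\sqsubseteq R$ on $X$.
\item A \emph{claim} is a tuple $J=(p,s,s',Y)$, where $p$ is a consumer and $Y$ is a finite set of pairs of a thread and a return edge. In each of these threads, the clocks must hold at most one value other than the fraction of $s$. A witness for $J$ is a body $w$ of $p$ with $s\run{w}s'$ and $e\notin\Ex(\Post_w(\xi))$ for all $(\xi,e)\in Y$.
\end{itemize}
An answer $(s',F)$ \emph{induces} the reply $(s',\Ex\circ F)$, and a witness for the answer is a witness for this reply. Now let $p$ be a consumer, and let $X$ consist of threads produced by call edges with letter $p$. A reply $(s',R)$ then has the same witnesses as \emph{its claim}
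\[
\bigl(p,\ s,\ s',\ \{(\xi,e)\mid \xi\in X,\ e\notin R(\xi)\}\bigr).
\]
This is a claim because each call edge passes at most one clock.

For answers to $q$, let $(s',F)\preceq_q(s'',F')$ if some automorphism $g$ that fixes $q$ satisfies $gs'=s''$ and $gF\sqsubseteq F'$. For claims, let $(p,s_1,s_1',Y_1)\preceq(p,s_2,s_2',Y_2)$ if some automorphism $g$ satisfies $gs_1=s_2$, $gs_1'=s_2'$ and $gY_1\sqsubseteq Y_2$. Here pairs are compared by $\le$ on the thread and equality on the edge.

The \emph{rank} of a claim is the least length of a witness, and $\infty$ if there is none. If $J_1\preceq J_2$ by means of $g$, and $w$ is a witness for $J_2$, then $g^{-1}w$ is a witness for $J_1$ by~\eqref{eq:mono}. Hence
\begin{equation}\label{eq:rank}
J_1\preceq J_2\quad\text{implies}\quad\operatorname{rank}(J_1)\le\operatorname{rank}(J_2).
\end{equation}

\begin{lemma}\label{lem:wqo}
For each query $q$, the relation $\preceq_q$ is a decidable wqo on the answers to $q$. The relation $\preceq$ is a decidable wqo on the set of all claims.
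\end{lemma}

\begin{proof}
Both relations are quasi-orders. They are decided by trying the finitely many increasing maps between the values that occur.

We use Higman's Lemma~\cite{H52}: finite words over a wqo are well-quasi-ordered by embedding. In particular, finite subsets of a wqo are well-quasi-ordered by $\sqsubseteq$. Fix a finite set $C\subseteq[0,1)$ that contains $0$, and a wqo $W$. Consider objects that consist of a label from a finite set, a tuple of fixed length over $[0,1)$, and a finite set $Z\subseteq[0,1)\times W$. Given such an object, list the values that occur in it or in $C$ in increasing order. Replace each value $z$ by a letter that records
\begin{itemize}
\item which element of $C$ and which components of the tuple are equal to $z$, and
\item the set $\{u\in W\mid(z,u)\in Z\}$.
\end{itemize}
Order letters by equality on the first item and by $\sqsubseteq$ on the second. Every infinite sequence of objects contains two with the same label such that the word of the earlier one embeds into the word of the later one. This embedding is an increasing map on values that fixes $C$ and maps tuple to tuple. It extends piecewise linearly to an automorphism $g$. For each $(z,u)$ in the earlier set $Z$, the later set contains some $(gz,u')$ with $u\le u'$.

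For answers to $q=(p,s,X)$, let $C$ consist of $0$ and the values in $q$. The label and the tuple of an answer $(s',F)$ are given by $s'$. For each $\xi\in X$ and $\eta\in F(\xi)$, put $(z,(\xi,l,v))$ into $Z$, where $z$ is the value of the local clock of $\eta$, $l$ is its location and $v$ is its data value. This determines $\eta$, since its parameters are those of $\xi$.

For claims, let $C=\{0\}$. The label and the tuple of $(p,s,s',Y)$ are given by $p$, $s$ and $s'$. Let $f$ be the fraction of $s$. For $(\xi,e)\in Y$, let $D$ be the set of clocks of $\xi$ whose value differs from $f$. Let $z$ be their common value, or $z=f$ if $D$ is empty. Put $(z,(D,e,l,v))$ into $Z$, where $l$ and $v$ are the location and the data value of $\xi$.

In both cases $W$ is the product of a finite set with $V$, and $g$ establishes the required comparison.
\end{proof}

\subsection{Successors of an Answer}

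Let $a=(s',F)$ be an answer to $q=(p,s,X)$. Its \emph{successors} are the answers to $q$ obtained by appending one block.

If $b$ is an internal letter or a delay and $s'\run{b}s''$, then $(s'',\Post_b\circ F)$ is a successor.

For a call, choose $p'$ with $(p,p')\in G$ and a call edge of $\A$ with letter $p'$ that leads from $s'$ to some $s_1$. This defines a \emph{subquery} $q'=(p',s_1,X_1)$. If $p'$ is a producer, $X_1$ consists of all threads whose clocks hold the fraction of $s_1$ and whose data value is $v_0$. Otherwise $X_1$ consists of all threads in which $\B$ can enter $p'$ from a thread in $\bigcup_\xi F(\xi)$. All values in $q'$ occur in $a$.

Now choose a reply $(s_2,R)$ to $q'$, and a return edge of $\A$, with some letter $r$, that leads from $s_2$ and the frame just pushed to some $s''$. The resulting successor is $(s'',F')$. Here $F'(\xi)$ consists of all threads that can be obtained in three steps:
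\begin{enumerate}
\item from some $\eta\in F(\xi)$, take a call edge with letter $p'$, which pushes a frame and leads to some $\xi_1\in X_1$;
\item choose an exit in $R(\xi_1)$ whose edge has letter $r$;
\item take that edge with this exit and this frame.
\end{enumerate}
The caller's parameters are restored, so $(s'',F')$ is an answer to $q$.

\begin{lemma}\label{lem:succ}
Let $a=(s',F)$ be an answer.
\begin{enumerate}
\item If $a$ has a witness, and so does the reply used (if any), then the successor has a witness.
\item In the call case, let $w'$ be a body of $p'$ with $s_1\run{w'}s_2$. If $R\sqsubseteq\Ex\circ\Post_{w'}$, then $F'\sqsubseteq\Post_{p'w'r}\circ F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s_1\run{w'}s_2$. A run of $\B$ on $p'w'r$ consists of a call edge, a run on $w'$ and a return edge. So for $R=\Ex\circ\Post_{w'}$ we get exactly $F'=\Post_{p'w'r}\circ F$. Moreover, $F'$ depends monotonically on $R$. This proves (2).

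For (1), let $w$ be a witness for $a$. Let $b$ be the appended letter or delay, or let $b=p'w'r$ for a witness $w'$ of the reply. By the same observation, $\Post_b\circ F$ is below the second component of the successor. By~\eqref{eq:mono}, $\Post_{wb}\sqsubseteq\Post_b\circ F$. Hence $wb$ is a witness.
\end{proof}

\subsection{The Algorithm}

Call a query $(p,s,X)$ \emph{fresh} if $p$ is a producer and $X$ consists of all threads whose clocks hold the fraction of $s$ and whose data value is $v_0$. A fresh query is determined by $p$ and $s$, so there are finitely many orbits of them. Fix a representative of each. A \emph{table} $T$ assigns to each representative $q_0$ a finite set $T(q_0)$ of answers to $q_0$.

Relative to a table, we define two mutually recursive routines. Their second argument is a finite set $\Lambda$ of claims, namely those currently being tested.

\medskip\noindent
$\Explore(q,\Lambda)$, where $q=(p,s,X)$. Start with the set $S$ that contains only the answer $(s,\xi\mapsto\{\xi\})$. Process every element $a$ of $S$ once, as follows. Compute the successors of $a$, using only \emph{offered} replies. Insert them into $S$ one by one, but discard a successor $a'$ if $S$ already contains some $a''\preceq_q a'$. When all elements have been processed, return $S$.

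The replies offered for a subquery $q'=(p',s_1,X_1)$ depend on $p'$.
\begin{itemize}
\item If $p'$ is wide, call $\Explore(q',\Lambda)$. Offer the replies induced by the returned answers, and their images under automorphisms that fix $q'$.
\item If $p'$ is a producer, let $q_0$ be the representative of $q'$. Offer the images of the replies induced by $T(q_0)$ under automorphisms that map $q_0$ to $q'$.
\item If $p'$ is a consumer, its exits are just edges. So there are only finitely many replies to $q'$, up to automorphisms that fix $q'$. Choose one from each class, and call $\Test(J,\Lambda)$ on its claim $J$. Offer the whole class if the test accepts.
\end{itemize}
In each case the offered replies form finitely many classes under the automorphisms that fix $q'$. The values of a reply can be placed among those of $q$ and $a$ in only finitely many ways, and the same is true for the value of a delay. Thus $a$ has finitely many successors up to automorphisms that fix $q$ and $a$. The routine computes one successor from each class. Successors in the same class are equivalent under $\preceq_q$.

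\medskip\noindent
$\Test(J,\Lambda)$, where $J=(p,s,s',Y)$. If $\Lambda$ contains some $J_0\preceq J$, reject. Otherwise let $X$ be the set of threads that occur in $Y$, let $q=(p,s,X)$, and call $\Explore(q,\Lambda\cup\{J\})$. Accept if and only if some returned answer has an image $(s',F)$, under an automorphism that fixes $q$, such that $e\notin\Ex(F(\xi))$ for all $(\xi,e)\in Y$.

\begin{lemma}\label{lem:term}
For every table $T$, both routines terminate. If all answers in $T$ have witnesses, then so do all answers returned by $\Explore$ and all claims accepted by $\Test$.
\end{lemma}

\begin{proof}
Consider a call of $\Explore$ whose recursive calls all terminate. No answer inserted into $S$ is above an earlier one. By Lemma~\ref{lem:wqo}, only finitely many are inserted, so the call terminates. A call of $\Test$ terminates if its recursive call does.

A non-terminating call therefore starts an infinite chain of nested calls. Along a part of this chain without calls of $\Test$, the subqueries follow a path of wide procedures in $G$. Such paths have bounded length, because every cycle contains a narrow procedure. So the chain contains infinitely many calls of $\Test$, none of which rejects immediately. Their claims form an infinite sequence in which no claim is above an earlier one. This contradicts Lemma~\ref{lem:wqo}.

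The second assertion follows by induction along the execution. The initial answer in $S$ has the empty witness. Having a witness is preserved by automorphisms and by passing to the induced reply, so all offered replies have witnesses. By Lemma~\ref{lem:succ}(1), so do all successors. Finally, if $\Test$ accepts $J$ because of $(s',F)$, then a witness for $(s',F)$ is a witness for $J$.
\end{proof}

The main loop starts with the empty table and proceeds in rounds. In a round, it computes $\Explore(q_0,\emptyset)$ for every representative $q_0$, using the current table. Then it inserts the returned answers into $T(q_0)$ one by one, discarding those that are above an answer already there. It stops after a round in which nothing is inserted. By Lemma~\ref{lem:wqo} this happens eventually. By Lemma~\ref{lem:term}, all answers in the final table have witnesses.

A call of $\Test$ may reject a claim that has a witness. The next lemma shows that this does no harm.

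\begin{lemma}\label{lem:complete}
Let the routines use the final table. Let $q=(p,s,X)$ be a query, and let $w$ be a body of $p$ with $s\run{w}s''$. If all claims in $\Lambda$ have rank at least $|w|$, then $\Explore(q,\Lambda)$ returns some answer $a\preceq_q(s'',\Post_w)$.
\end{lemma}

\begin{proof}
We use induction on $|w|$, for all $q$ and $\Lambda$ simultaneously. For the empty body, take the initial answer.

Let $w=w_0b$ with a block $b$, and let $s\run{w_0}s'\run{b}s''$. Let $S$ be the set returned by $\Explore(q,\Lambda)$. By induction, $S$ contains some $a_0\preceq_q(s',\Post_{w_0})$, by means of an automorphism $g$ that fixes $q$. Apply $g^{-1}$ to $w$ and to the run of $\A$. This replaces $(s'',\Post_w)$ by an equivalent answer. So we may assume that $a_0=(s',F)$ with $F\sqsubseteq\Post_{w_0}$.

It suffices to find a successor $(s'',F')$ of $a_0$, using an offered reply if $b$ is a call block, such that $F'\sqsubseteq\Post_b\circ F$. Indeed, then $F'\sqsubseteq\Post_w$ by~\eqref{eq:mono}, and $S$ contains an answer below this successor.

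If $b$ is an internal letter or a delay, this is immediate. Let $b=p'w'r$, and let $s_1\run{w'}s_2$ be the corresponding part of the run of $\A$. Let $q'$ be the subquery determined by $a_0$ and by the call edge of this run. By Lemma~\ref{lem:succ}(2), it suffices to show that some reply $(s_2,R)$ with $R\sqsubseteq\Ex\circ\Post_{w'}$ is offered.
\begin{itemize}
\item Let $p'$ be wide. By induction, $\Explore(q',\Lambda)$ returns an answer below $(s_2,\Post_{w'})$. An image of its induced reply is as required.
\item Let $p'$ be a producer, and let $q_0$ be the representative of $q'$. Map $q'$, $w'$ and $s_2$ by an automorphism to $q_0$, $\tilde w$ and $\tilde s$. By induction, $\Explore(q_0,\emptyset)$ returns an answer below $(\tilde s,\Post_{\tilde w})$. The last round inserted nothing, so $T(q_0)$ contains such an answer as well. An image of its induced reply is as required.
\item Let $p'$ be a consumer. We show that the reply $(s_2,\Ex\circ\Post_{w'})$ itself is offered. Let $J$ be the claim tested for its class, and let $m$ be the rank of $J$. An image of $w'$ is a witness for $J$, so $m\le|w'|<|w|$. By~\eqref{eq:rank}, no claim of $\Lambda$ is below $J$. Hence $\Test(J,\Lambda)$ calls $\Explore$ with the set $\Lambda\cup\{J\}$, all of whose claims have rank at least $m$.

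Apply the induction hypothesis to this call and to a shortest witness $\tilde w$ for $J$. Some returned answer has an image whose system state is the final state of $J$ and whose second component is below $\Post_{\tilde w}$. This image satisfies the acceptance condition of $\Test$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
Compute the final table. For each initial system state $s$, consider the fresh query $q=(\main,s,X)$. Its only value is $0$, so it is its own representative, and $X$ contains all initial threads. Call an answer $(s',F)$ to $q$ \emph{bad} if $s'$ has an accepting location, and no set $F(\xi)$ with $\xi$ initial contains a thread with an accepting location.

Suppose that some $T(q)$ contains a bad answer. Its witness denotes a timed word in $L(\A)\setminus L(\B)$. Conversely, any word in $L(\A)\setminus L(\B)$ is well-matched, so it is denoted by a body $w$ of $\main$. An accepting run $s\run{w}s'$ gives a bad answer $(s',\Post_w)$. By Lemma~\ref{lem:complete}, and because the last round inserted nothing, $T(q)$ contains an answer below it. That answer is bad too.

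Thus $L(\A)\subseteq L(\B)$ if and only if none of these finitely many finite sets $T(q)$ contains a bad answer.
\end{proof}

\subsection{On the Expressiveness of Clock Parameters}

Alternating one-clock timed automata are another extension of one-clock timed automata with a decidable inclusion problem. They are closed under Boolean operations, and their emptiness problem is decidable~\cite{LW08,OW07}. They do not capture our specifications, even without recursion and data.

\begin{proposition}
There is a specification over the trivial data type, with one non-recursive consumer and no other procedure, whose language is not accepted by any alternating one-clock timed automaton.
\end{proposition}

\begin{proof}
Let $c$ and $\#$ be internal letters, and let $p$ be the consumer. Let $L$ consist of the timed words with untiming $u_0\,p\,u_1\,\#\,u_2$, where $u_0,u_1,u_2\in c^+$, that contain positions $a,b,b',e$ of the kind forbidden by condition (4) of Section~\ref{sec:undec} for $i=1$. The construction of Example~\ref{ex:gap} gives a specification for $L$.

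Suppose that $L$ is accepted by an alternating one-clock timed automaton. Then its complement is accepted by such an automaton $\mathcal C$. Consider the encodings of Section~\ref{sec:undec}, say for a single wide recursive procedure, with their final returns omitted. Conditions (1)--(3) can be checked by an alternating one-clock automaton.

To check (4), start a new copy of $\mathcal C$, with its clock reset, at every call $p_i$. This copy reads cell letters as $c$, and reads the next two calls as $p$ and $\#$. It treats the third call, or the end of the word if that comes first, as the end of its input. Since $L$ is invariant under shifts in time, all copies accept if and only if (4) holds. By Lemma~\ref{lem:enc}, emptiness of alternating one-clock timed automata would be undecidable, a contradiction.
\end{proof}

\section{The Inclusion Problem for Hierarchical Resets}\label{sec:hier}

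We derive Theorem~\ref{thm:hier} by giving each clock its own non-recursive procedure.

\begin{proof}[Proof of Theorem~\ref{thm:hier}]
Let $\B$ have clocks $x_1,\dots,x_k$. Let the call graph be the path $\main=p_1,p_2,\dots,p_k$, with $\inn(p_j)=j-1$ and $\out(p_j)=0$ for $j\ge2$. It has no cycle. Make the letters of $\A$ and $\B$ internal.

Transform a timed word $w$ into $\hat w$ as follows. Put $p_2\dots p_k$ in front at time $0$. Replace each letter $a$ of level $j$ by $r^{k-j}\,a\,p_{j+1}\dots p_k$, with all letters at the time of $a$. A system with one clock more than $\A$ accepts $\{\hat w\mid w\in L(\A)\}$.

We define a specification that, in an activation of $p_j$, keeps $x_j$ in its local clock and $x_1,\dots,x_{j-1}$ in parameters. The first letter of each replacement is read in an activation of $p_k$, where all clocks are available. There the specification guesses an edge of $\B$, checks its guard, and stores the edge in its location. When it reads $a$, it checks that the edge has letter $a$, and it resets the local clock if the edge resets $x_j$. The subsequent calls start $x_{j+1},\dots,x_k$ at $0$, while $x_1,\dots,x_{j-1}$ are untouched. So it accepts $\hat w$ if and only if $\B$ accepts $w$, and Theorem~\ref{thm:dec} applies.
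\end{proof}

The compulsory resets are essential. Suppose instead that a letter of level $j$ may reset $x_j$ and leaves all other clocks alone. Then any two-clock automaton can be simulated by splitting each letter into two simultaneous letters, and inclusion is undecidable for $k=2$.

\section{Conclusion and Open Problems}

For specifications with one local clock per activation, the interface alone determines whether inclusion is decidable: on each recursive cycle, some procedure must exchange at most one clock with its caller. The two other restrictions on specifications cannot be dropped. Two local clocks make universality undecidable without any procedures~\cite{AD94}, and so does one counter with zero tests~\cite{I79}. The restriction to finite words is needed as well, since universality of one-clock timed B\"uchi automata is undecidable~\cite{ADOQW08}.

Our classification is complete when diagonal constraints are allowed. Without them, one case remains open: the call graph has cycles of wide procedures, but each such cycle contains both a procedure with $\inn=1$ and a procedure with $\out=0$. For such a cycle, our reduction compares two clocks long after both have exceeded every constant. We do not know whether this can be avoided.

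It is also open how the complexity depends on the length of the longest path of wide procedures. Each procedure on such a path adds one level of nested well-quasi-order search to our algorithm.

\end{document}
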